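\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tn}[1]{|#1|_{\mathbb{T}}}
\newcommand{\Rall}{\mathcal{R}_{\mathrm{all}}}
\newcommand{\Rmid}{\mathcal{R}_{\mathrm{mid}}}
\newcommand{\Rend}{\mathcal{R}_{\mathrm{end}}}

\begin{document}

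\title{\bf Limits to Estimating the Time-Varying Second-Order Structure of Time Series with Many Seasonal Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The evolutionary wavelet spectrum of a time series can be estimated in the presence of a seasonal trend by differencing at the seasonal lag. We ask how much seasonality any method can tolerate. We consider $T$ observations of a Gaussian locally stationary wavelet process, with Lipschitz amplitudes on a fixed number of scales. Its mean is a Lipschitz trend plus an arbitrary component of each period up to $Q$, each bounded by a constant or by a fixed power of $T$. We determine the minimax risk up to constants for all $Q$ outside two constant-factor windows, around $\sqrt T$ and $T/\log T$. The integrated squared error is of order $T^{-2/3}$ for $Q\le c\sqrt T$, but of order $T^{-5/8}\log T$ already at $Q=C\sqrt T$, so the minimax exponent is discontinuous. At the end of the record, the risk jumps from $T^{-2/3}$ to $(\log T/T)^{1/2}$. Past this point no differencing filter can remove the seasonality, yet the integrated risk still tends to zero, and it does so if and only if $Q=o(T/\log T)$. The lower bounds come from showing that the information about the spectrum is confined to the major arcs of the circle method.
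\end{abstract}

\noindent{\it Keywords:} Farey fractions, locally stationary time series, minimax lower bound, seasonal differencing, wavelet spectrum.

\section{Introduction}

Long records often contain several seasonal patterns at once. Hourly measurements may repeat over days, weeks and years, and a signal may contain further cycles whose lengths are not known. When the aim is to describe how the dependence in the series changes over time, all of these patterns are a nuisance. In this article we study the model
\begin{equation}\label{model}
X_t=\mu\Big(\frac tT\Big)+\sum_{q=1}^{Q}s^{(q)}_t+\epsilon_t,\qquad 0\le t<T,
\end{equation}
where $\mu$ is a smooth trend, $s^{(q)}$ is an unknown sequence of period $q$, possibly zero, and $\epsilon_t$ is a locally stationary wavelet (LSW) process in the sense of \citet{NvSK}. Of the periods, the analyst knows only the upper bound $Q$. The target is the evolutionary wavelet spectrum (EWS) of $\epsilon_t$.

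Our starting point is the work of \citet{MKN}, who recover the EWS of the original series from the wavelet periodogram of its differences. Without seasonality, they bound the integrated squared error at a fixed scale by $\mathcal O(T^{-2/3}\log^2T)$. They also give the bias correction for differencing at a fixed, known seasonal lag (their Remark 2), and find by simulation that a monthly pattern has only a moderate cost (their Section 5.3). Software is described in \citet{MKN2}. This raises the question of how far the seasonal extension can be taken, whether by differencing or by any other method.

Much of the related literature concerns the seasonal part itself. \citet{VL} estimate a periodic sequence of unknown period together with a trend, and \citet{CCW} extract several oscillatory components from heteroscedastic noise. \citet{VP} use a dictionary indexed by Farey fractions to find hidden periods, while \citet{FVK} fit time-varying ARMA models with several seasons. The effect of an unknown mean on the estimation of a variance function is studied by \citet{HC}, and \citet{WBCL} find the minimax rate over H\"older classes of means. \citet{CLZ} estimate time-varying autocovariances under trends with jumps. We know of no earlier minimax bound for a time-varying variance or spectrum under a growing number of seasonal components.

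Our results are for Gaussian processes built from a Daubechies wavelet, with Lipschitz amplitudes on a fixed number of scales, and for seasonal components of at most polynomial size. In this setting the rate $T^{-2/3}$ is attainable, with no logarithmic factor, even if all periods up to $c\sqrt T$ are present. The order $\sqrt T$ cannot be improved: raising $Q$ by a constant factor, to $C\sqrt T$, multiplies the minimax integrated risk by $T^{1/24}\log T$. We then find the exact order of the risk from $C\sqrt T$ up to $cT/\log T$, where consistency is lost. The lower bounds need only one active scale, so they hold also when infinitely many scales are allowed. They do use all $Q$ periods at once.

The article is arranged as follows. Section \ref{sec-model} defines the model, and Section \ref{sec-rates} states the rates. Section \ref{sec-lower} describes the lower bound, and Section \ref{sec-upper} the estimators that attain it. Section \ref{sec-conc} concludes, and the proofs are in the appendix.

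\section{Model Formulation}\label{sec-model}

\subsection{Model Definition}

Fix a compactly supported Daubechies wavelet, and let $\psi_{j,k}$, $j\le-1$, be the associated discrete wavelets of \citet{NvSK}. Fix also an integer $J_0\ge1$ and constants $K>0$ and $\alpha\ge0$.

\begin{definition}\label{def-class}
The class $\Theta_T(Q)$ consists of the models \eqref{model} in which
\[
\epsilon_t=\sum_{j=-J_0}^{-1}\sum_{k\in\Z}w_{j,k}\,\psi_{j,k-t}\,\xi_{j,k},
\]
the $\xi_{j,k}$ are independent standard Gaussian variables, and the following conditions hold.
\begin{enumerate}
\item The trend $\mu$ is $K$-Lipschitz.
\item Each $s^{(q)}$ is $q$-periodic, with $|s^{(q)}_t|\le KT^\alpha$.
\item There are $K$-Lipschitz functions $W_j:\R\to[-K,K]$ with $\sup_k|w_{j,k}-W_j(k/T)|\le K/T$.
\end{enumerate}
\end{definition}

The EWS is $S_j=W_j^2$. For a fixed scale $j\in\{-J_0,\dots,-1\}$, the minimax integrated risk is
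\[
\Rall=\inf_{\widehat S_j}\ \sup_{\Theta_T(Q)}\ \E\int_0^1\big(\widehat S_j(z)-S_j(z)\big)^2\,dz .
\]
We define $\Rmid$ in the same way with the integral taken over $[1/3,2/3]$, and $\Rend$ with the squared error at a single endpoint, either $z=0$ or $z=1$.

Throughout, we write
\[
n=T/Q,\qquad \ell=\log T,
\]
so that $n$ is the number of times that the longest season repeats. All statements are for sufficiently large $T$. This threshold, and the constants implied by $\lesssim$ and $\asymp$, depend only on the wavelet, $J_0$, $K$ and $\alpha$.

\subsection{Background on Seasonal Frequencies}

Let $e(\omega)=\exp(2\pi\ii\omega)$, and let $\tn{\omega}$ be the distance from $\omega$ to $\Z$. The Fourier transform of a sequence $x$ is $F_x(\omega)=\sum_tx_te(t\omega)$. The seasonal part of \eqref{model} is a linear combination of the sequences $e(t\omega)$ with $\omega\in\FF_Q$, the set of reduced fractions $a/q$ modulo 1 with $q\le Q$. This Farey set has $\sum_{q\le Q}\varphi(q)\sim3Q^2/\pi^2$ elements, where $\varphi$ is Euler's function. Distinct elements satisfy
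\begin{equation}\label{gap}
\tn{a/q-a'/q'}\ \ge\ \frac1{qq'}\ \ge\ \frac1{qQ}.
\end{equation}
Fractions with small denominators are therefore flanked by wide gaps. The corresponding \emph{major arcs} are
\[
\MM(R,B)=\bigcup_{1\le q\le R}\ \bigcup_{\gcd(a,q)=1}\Big[\frac aq-\frac B{qQ},\ \frac aq+\frac B{qQ}\Big].
\]
This is a 1-periodic subset of $\R$, and it is empty if $R<1$.

Both the upper and the lower bounds use a standard flat-topped taper.

\begin{lemma}\label{lem-taper}
Let $p=\lceil(\alpha+5)\ell\rceil$, let $M$ be an integer with $p\le M\le T$, and put $\gamma=2p/M$. There is a sequence $h:\Z\to[0,1]$, equal to 1 on $[0,M)$ and to 0 outside $[-M,2M)$, such that
\[
\Big|\sum_th_t\,\ee^{2\pi\eta t}e(t\omega)\Big|\le2\,\ee^{6\pi\eta M}\,T^{-\alpha-4}\qquad\text{whenever }\eta\ge0\text{ and }\tn\omega\ge\gamma .
\]
\end{lemma}

\section{Minimax Rates in the Presence of Seasonality}\label{sec-rates}

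\subsection{The Rates}

\begin{theorem}\label{main}
For the class of Definition \ref{def-class}, there are constants $0<c<C$ with the following properties.
\begin{enumerate}
\item[(a)] If $1\le Q\le c\sqrt T$, then $\Rall\asymp\Rmid\asymp\Rend\asymp T^{-2/3}$.
\item[(b)] If $C\sqrt T\le Q\le cT/\ell$, then
\begin{align*}
\Rall&\asymp\min\Big\{\frac1n,\ \frac{\ell\,T^{1/2}}{n^{9/4}}\Big\}+\Big(\frac{\ell}{n^2}\Big)^{2/3}+\Big(\frac\ell n\Big)^3,\\
\Rmid&\asymp\min\Big\{\frac1n,\ \Big(\frac{\ell^2T}{n^4}\Big)^{2/3}\Big\}+\Big(\frac{\ell}{n^2}\Big)^{2/3},\\
\Rend&\asymp\frac{\ell^{1/2}}n+\Big(\frac\ell n\Big)^2 .
\end{align*}
\item[(c)] If $Q\ge CT/\ell$, then $\Rall\asymp\Rmid\asymp\Rend\asymp1$.
\end{enumerate}
The lower bounds hold even if $\mu=0$, $\alpha=0$ and only scale $j$ is active. The estimators giving the upper bounds use the values of $Q$ and $\alpha$.
\end{theorem}

For $Q=\lfloor T^\beta\rfloor$, each risk is $T^{-\kappa+o(1)}$, with $\kappa$ as in Table \ref{tab}. The exponent for the middle of the record is continuous in $\beta$. The other two jump at $\beta=1/2$, from $2/3$ to $5/8$ and from $2/3$ to $1/2$.

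\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
Risk & $0\le\beta<1/2$ & $1/2<\beta\le3/5$ & $3/5\le\beta<1$\\ \hline
$\Rall$ & $2/3$ & $(7-9\beta)/4$ & $1-\beta$\\
$\Rmid$ & $2/3$ & $2-8\beta/3$ & $1-\beta$\\
$\Rend$ & $2/3$ & $1-\beta$ & $1-\beta$
\end{tabular}
\caption{Minimax exponents when all periods up to $T^\beta$ may be present.}\label{tab}
\end{table}

The risks are non-decreasing in $Q$, so the theorem also settles when consistent estimation is possible.

\begin{corollary}
For the class of Definition \ref{def-class} and any sequence $Q=Q_T$, we have $\Rall\to0$ if and only if $Q=o(T/\log T)$. The same holds for $\Rend$.
\end{corollary}

\begin{remark}\label{rem-diff}
Once $|\FF_Q|\ge T$, which happens at $Q\sim\pi\sqrt{T/3}$, the seasonal sequences span $\R^T$, by the Vandermonde determinant. No non-zero linear combination of the data is then free of seasonality. Hence no differencing scheme can remove the seasonality beyond this point, and some bound on its size is needed. Theorem \ref{main} shows that the rates are the same for every polynomial bound.
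\end{remark}

\subsection{Reduction to Independent Errors}

It is convenient to work with the heteroscedastic regression
\begin{equation}\label{reg}
Y_t=\sum_{q=1}^Qs^{(q)}_t+\zeta_t+v(t/T)^{1/2}\xi_t,\qquad0\le t<T,
\end{equation}
where the $\xi_t$ are independent standard Gaussian variables, $\zeta$ is deterministic, and the target is $v$. In the \emph{large class}, $|s_t^{(q)}|\le KT^\alpha$, $|\zeta_t|\le K/T$, and $v:\R\to[0,K]$ is $K$-Lipschitz. In the \emph{small class}, $|s^{(q)}_t|\le1$, $\zeta=0$, and $v:\R\to[1,2]$ is 1-Lipschitz. We write $v_t=v(t/T)$.

\begin{proposition}\label{prop-red}
To prove Theorem \ref{main}, it suffices to prove its lower bounds for estimating $v$ over the small class, and its upper bounds for estimating $v$ over the large class, for every $K$.
\end{proposition}

The link is provided by the differenced wavelet coefficients and the correction matrix of \citet{MKN}. As a by-product, the rates of Theorem \ref{main} hold for variance function estimation in \eqref{reg}.

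\section{Lower Bounds via Major Arcs}\label{sec-lower}

\subsection{Intuition Behind the Lower Bound}

When $Q^2$ is much larger than $T$, the seasonal frequencies are packed more closely than the record can resolve, and they mask the noise except in the wide gaps. By \eqref{gap} and Lemma \ref{lem-taper}, a window of length $M$ resolves the gap beside $a/q$ when $q\lesssim M/(\ell Q)$. We show that the variance on the first $M$ time points can be learnt only through these same gaps, even by an estimator that uses the whole record.

This explains the jump. For $Q\le c\sqrt T$, the whole record determines the seasonal part well enough to subtract it everywhere. For $Q\ge C\sqrt T$ it no longer does, and near the ends very few gaps are available.

\subsection{Concentration on the Major Arcs}

We take the mean to be random, as is usual in lower bounds for variance estimation \citep{WBCL}. For each $q\le Q$, let the $q$ values of $s^{(q)}$ be independent $N(0,1/(8\ell))$ variables, independently over $q$. When $v=1$ and $\zeta=0$, the covariance matrix $\Sigma$ of $Y$ is given by
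\begin{equation}\label{Sigma}
x^*\Sigma x=\|x\|^2+\frac1{8\ell}\sum_{q\le Q}\ \sum_{a\bmod q}\Big|\sum_{t\equiv a\ (q)}x_t\Big|^2
=\|x\|^2+\frac1{8\ell}\sum_{q\le Q}\frac1q\sum_{a\bmod q}|F_x(a/q)|^2 .
\end{equation}
Here and below, vectors in $\mathbb C^T$ are regarded as sequences supported on $[0,T)$.

Sums of this kind are bounded from below in analytic number theory by integrals of $|F_x|^2$ over the minor arcs. We take this idea from \citet[Proposition 1]{HS}, who build on work of Liu, Perelli and Hooley. Their inequality requires $Q\gtrsim\sqrt{T\log T}$, and its error term saves a factor of at most $Q^2/T$. We need a power saving right down to $Q\asymp\sqrt T$, and a version localised at the end of the sample. We obtain these by interpolation and by the classical two-constants argument for analytic functions. Both steps rely on the major arcs being thin when seen from a typical point.

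\begin{lemma}\label{lem-thin}
Let $B\ge1$, $B'\ge2B$ and $R,r>0$. If $\omega\notin\MM(B'/(Qr),B')$, then for all $y\ge r$,
\[
\big|\MM(R,B)\cap[\omega-y,\omega+y]\big|\le y\Big(\frac{8B}{B'}+\frac{64BR}Q\Big).
\]
\end{lemma}

\begin{proposition}\label{prop-arc}
There are absolute constants $C_0,B\ge1$ with the following property. Let $C_0\sqrt T\le Q\le T$ and $\sqrt T\le M\le T$. Let $h$ be the taper of Lemma \ref{lem-taper} with $\alpha=0$, and put
\[
R=\Big\lfloor\frac{BM}{\ell Q}\Big\rfloor .
\]
Then, for every $x\in\mathbb C^T$, the pointwise product $hx$ satisfies
\[
\int_{[0,1]\setminus\MM(R,B)}|F_{hx}(\omega)|^2\,d\omega\ \le\ \frac{T^{1/10}}{Q}\ x^*\Sigma x .
\]
\end{proposition}

\subsection{Information About a Local Change in Variance}

Proposition \ref{prop-arc} limits how well a change of size $\varrho$ on $L$ time points can be detected. Without seasonality, the quantity $\mathcal I(\Delta)$ below would be of order $\varrho^2L$. We identify a sequence with the diagonal operator it defines, and write $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm.

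\begin{proposition}\label{prop-info}
In the setting of Proposition \ref{prop-arc}, let $\Delta$ be a real sequence supported on $L$ consecutive points of $[0,M)$, with $|\Delta_t|\le\varrho$ and $\sum_{t\in\Z}|\Delta_{t+1}-\Delta_t|\le4\varrho$. Then
\[
\mathcal I(\Delta):=\big\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\big\|_{\HS}^2\ \lesssim\ \frac{\varrho^2L}{Q^2}\big(\Lambda+R^2+T^{1/5}\big),
\]
where $\Lambda=RQ$. If $\sum_t\Delta_t=0$, we may take $\Lambda=\min(L,RQ)$.
\end{proposition}

The term $\Lambda$ comes from pairs of frequencies in the same arc, and $R^2$ from pairs in different arcs. Taking $\varrho\asymp L/T$, $L\asymp\sqrt{QT}$ and $R^2\asymp L$ keeps $\mathcal I(\Delta)$ bounded. A squared error of order $Q/T$ is then unavoidable on the first $M\asymp\ell Q(QT)^{1/4}$ time points, as long as $M\le T$. For $Q\asymp\sqrt T$, this gives the integrated risk $T^{-5/8}\log T$.

\section{Spectral Estimation at the Minimax Rate}\label{sec-upper}

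In this section we work in the large class of model \eqref{reg}.

\subsection{Estimation by Differencing}

Let $\Pi$ be the orthogonal projection of $\R^T$ onto the orthogonal complement of the seasonal sequences. The residuals $\Pi Y$ are a linear function of the series obtained by applying the least common multiple of the lag-$q$ difference filters, $q\le Q$. We correct the bias of their squares as in \citet{Rao}, using the entrywise square $G=\Pi\circ\Pi$.

\begin{proposition}\label{prop-sub}
Let $Q\le\sqrt T/2$ and $Z_t=(\Pi Y)_t^2$. Then $G$ is invertible. For $z\in[0,1]$, let $\hat v(z)$ be the average of $(G^{-1}Z)_t$ over the $\lceil T^{2/3}\rceil$ indices nearest to $zT$. Then $\sup_z\E(\hat v(z)-v(z))^2\lesssim T^{-2/3}$.
\end{proposition}

\subsection{Estimation from the Gaps}

Now let $Q\ge\sqrt T$. Call a block of $M$ consecutive time points \emph{admissible} if the sample contains $M$ further points on each side of it. Relabel time so that the block is $[0,M)$, and put $N=3M$ and $\nu=M/Q$. With $h$ and $\gamma$ from Lemma \ref{lem-taper}, define
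\[
d_u=N^{-1/2}\sum_th_tY_t\,e(-ut/N),\qquad u\in\Z/N\Z .
\]
Call $u$ \emph{free} if $u/N$ is at distance at least $\gamma$ from $\FF_Q$, and let $\PP_k=\{u:\ u\text{ and }u+k\text{ are free}\}$. A changing variance makes Fourier coefficients at different frequencies correlated, a fact used by \citet{DSR} to test for stationarity. We use only the free frequencies, and estimate
\[
\theta_k=\frac1N\sum_th_t^2v_t\,e(-kt/N)\qquad\text{by}\qquad\hat\theta_k=\frac1{|\PP_k|}\sum_{u\in\PP_k}d_{u+k}\overline{d_u}.
\]
The accuracy depends on the number of free pairs. Correlations of Farey fractions are studied by \citet{BZ} and \citet{BR}. We need only lower bounds, although for each individual $k$, and an elementary count is enough.

\begin{lemma}\label{lem-pairs}
There is a constant $C_1\ge1$ such that, if $\nu\ge C_1\max(|k|,\ell)$, then:
\begin{enumerate}
\item[(i)] $|\PP_k|\gtrsim\nu^2/(|k|+\ell)$;
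\item[(ii)] if also $\nu\ge|k|T^{1/20}$, then $|\PP_k|\gtrsim\nu^4/(\ell^2M)$.
\end{enumerate}
\end{lemma}

For $H\ge1$, let $g(t)=\sum_{|k|\le H}g_ke(kt/N)$ be the Fej\'er--Korovkin kernel. It is even and non-negative, with $g_0=1$ and $g_1=\cos(\pi/(\lfloor H\rfloor+2))$. On the block, we set
\begin{equation}\label{est}
\hat v_t=\frac1{A_t}\,\mathrm{Re}\sum_{|k|\le H}g_k\hat\theta_k\,e(kt/N),\qquad A_t=\frac1N\sum_{t'}g(t-t')h_{t'}^2 .
\end{equation}

\begin{proposition}\label{prop-block}
There are constants $H_0$ and $C_2$ with the following property. Take an admissible block of relative length $z=M/T\ge C_2\ell/n$, a bandwidth $b\in[C_2/n,\,z]$, and $H=H_0z/b$. Then $\mathcal E:=M^{-1}\sum_{0\le t<M}\E(\hat v_t-v_t)^2$ satisfies
\begin{equation}\label{EA}
\mathcal E\lesssim b^2+\frac1{n^2b^2}+\frac{\ell}{n^2bz}.
\end{equation}
If $nb\ge T^{1/15}$, then also
\begin{equation}\label{EB}
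\mathcal E\lesssim b^2+\frac{\ell^2T}{n^4bz^2}.
\end{equation}
\end{proposition}

The final estimator applies \eqref{est} on blocks that shrink geometrically towards the two ends of the record, and extrapolates by a constant over the last stretch.

\section{Concluding Remarks}\label{sec-conc}

Within the class of Definition \ref{def-class}, the approach of \citet{MKN}, namely to difference and then correct the bias, extends at the optimal rate to all periods up to a constant multiple of $\sqrt T$. Beyond a larger multiple, every method loses a power of $T$ in integrated risk. The loss appears first at the ends of the record, which is where a forecaster needs the spectrum. Consistency survives for as long as the number of repeats of the longest season grows faster than $\log T$.

Several questions remain. We have not determined the integrated risk for $c\sqrt T<Q<C\sqrt T$, the regime in which the large sieve matrix has a non-degenerate limiting spectrum \citep{BR}. Our upper bounds assume finitely many scales. Our lower bounds use all periods up to $Q$, so that the total seasonal term is large although each component is bounded, and faster rates may be possible under sparsity. Finally, the results are asymptotic, and we have not tried to optimise the constants.

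\begin{thebibliography}{99}
\bibitem[Boca and Radziwi\l\l(2020)]{BR} Boca, F.~P. and Radziwi\l\l, M. (2020). Limiting distribution of eigenvalues in the large sieve matrix. \emph{J. Eur. Math. Soc.}, 22. arXiv:1609.05843.
\bibitem[Boca and Zaharescu(2005)]{BZ} Boca, F.~P. and Zaharescu, A. (2005). The correlations of Farey fractions. \emph{J. London Math. Soc.}, 72:25--39.
\bibitem[Chen et~al.(2014)]{CCW} Chen, Y.-C., Cheng, M.-Y. and Wu, H.-T. (2014). Non-parametric and adaptive modelling of dynamic periodicity and trend with heteroscedastic and dependent errors. \emph{J. R. Stat. Soc. B}, 76:651--682.
\bibitem[Cui et~al.(2020)]{CLZ} Cui, Y., Levine, M. and Zhou, Z. (2020). Estimation and inference of time-varying auto-covariance under complex trend: a difference-based approach. arXiv:2003.05006.
\bibitem[Dwivedi and Subba Rao(2011)]{DSR} Dwivedi, Y. and Subba Rao, S. (2011). A test for second-order stationarity of a time series based on the discrete Fourier transform. \emph{J. Time Series Anal.}, 32:68--91.
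\bibitem[Fagerberg et~al.(2026)]{FVK} Fagerberg, G., Villani, M. and Kohn, R. (2026). Time-varying multi-seasonal ARMA models. arXiv:2608.11481.
\bibitem[Hall and Carroll(1989)]{HC} Hall, P. and Carroll, R.~J. (1989). Variance function estimation in regression: the effect of estimating the mean. \emph{J. R. Stat. Soc. B}, 51:3--14.
\bibitem[Harper and Soundararajan(2017)]{HS} Harper, A.~J. and Soundararajan, K. (2017). Lower bounds for the variance of sequences in arithmetic progressions: primes and divisor functions. \emph{Q. J. Math.}, 68. arXiv:1602.01984.
\bibitem[McGonigle et~al.(2022)]{MKN} McGonigle, E.~T., Killick, R. and Nunes, M.~A. (2022). Modelling time-varying first and second-order structure of time series via wavelets and differencing. \emph{Electron. J. Stat.}, 16. arXiv:2108.07550.
\bibitem[McGonigle et~al.(2024)]{MKN2} McGonigle, E.~T., Killick, R. and Nunes, M.~A. (2024). TrendLSW: trend and spectral estimation of nonstationary time series in R. arXiv:2406.05012.
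\bibitem[Montgomery and Vaughan(1974)]{MV} Montgomery, H.~L. and Vaughan, R.~C. (1974). Hilbert's inequality. \emph{J. London Math. Soc.}, 8:73--82.
\bibitem[Nason et~al.(2000)]{NvSK} Nason, G.~P., von Sachs, R. and Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. \emph{J. R. Stat. Soc. B}, 62:271--292.
\bibitem[Rao(1970)]{Rao} Rao, C.~R. (1970). Estimation of heteroscedastic variances in linear models. \emph{J. Amer. Statist. Assoc.}, 65:161--172.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Vaidyanathan and Pal(2014)]{VP} Vaidyanathan, P.~P. and Pal, P. (2014). The Farey-dictionary for sparse representation of periodic signals. In \emph{Proc. IEEE ICASSP}.
\bibitem[Vogt and Linton(2014)]{VL} Vogt, M. and Linton, O. (2014). Nonparametric estimation of a periodic sequence in the presence of a smooth trend. \emph{Biometrika}, 101:121--140.
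\bibitem[Wang et~al.(2008)]{WBCL} Wang, L., Brown, L.~D., Cai, T.~T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.}, 36:646--664.
\end{thebibliography}

\appendix
\section{Proofs of Results}

All the rates in Theorem \ref{main} are at least of order $T^{-2/3}$, so a change of $\mathcal O(1/T)$ in the target is negligible. In particular, reversing time in \eqref{reg} shows that it is enough to treat the endpoint $z=0$ in that model.

\subsection{Proof of Lemma \ref{lem-taper}}

Let $m=\lceil M/p\rceil$. Let $h$ be the convolution of the indicator of $[-M,M)\cap\Z$ with $p$ copies of the uniform distribution on $\{0,\dots,m-1\}$. Since $p(m-1)\le M$, this sequence has the stated values and support.

Put $\lambda=\ee^{2\pi\eta}e(\omega)$. As $|\lambda|\ge1$, we have $|\lambda-1|\ge|e(\omega)-1|\ge4\tn\omega\ge8/m$. Hence
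\[
\Big|\sum_th_t\lambda^t\Big|\le2M\ee^{2\pi\eta M}\Big|\frac{\lambda^m-1}{m(\lambda-1)}\Big|^p\le2M\ee^{2\pi\eta(M+pm)}4^{-p}.
\]
It remains to use $pm\le2M$ and $4^{-p}\le T^{-\alpha-5}$. \qed

\subsection{Proof of Proposition \ref{prop-red}}

Choose $L_0$ so that, for all $j\ge-J_0$, we have $\psi_{j,k}=0$ unless $0\le k<L_0$. Replacing $T$ by some $T'\asymp T$ changes the rates, and the ranges of $Q$, only by constant factors.

\emph{Lower bounds.} Let $Y$ come from the small class with $T'=T+L_0$ observations. Put $X_t=c_0\sum_k\psi_{j,k-t}Y_k$ for $0\le t<T$. Filtering preserves each period. The noise has the single active scale $j$, with $W_j=c_0v^{1/2}$ and $w_{j,k}=W_j(k/T')$ for $0\le k<T'$, and here $|k/T'-k/T|\le L_0/T$. The other $w_{j,k}$ do not affect the data, and we set them equal to $W_j(k/T)$. For a small constant $c_0>0$, the series $X$ therefore belongs to $\Theta_T(Q)$, with $\mu=0$ and $\alpha=0$. Any estimator of $S_j=c_0^2v$ gives an estimator of $v$.

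\emph{Upper bounds.} Let $\tilde d_{j,k}=\sum_t(X_t-X_{t-1})\psi_{j,k-t}$, which is observed for $L_0\le k<T$. It involves only the innovations $\xi_{j',m}$ with $k-L_0\le m<k+L_0$. Its variance is
\[
\sum_{j'=-J_0}^{-1}\sum_mw_{j',m}^2\Big(\sum_t\psi_{j,k-t}(\psi_{j',m-t}-\psi_{j',m-t+1})\Big)^2=\sum_{j'=-J_0}^{-1}D^1_{jj'}S_{j'}(k/T)+\mathcal O(1/T),
\]
where $D^1_{jj'}=\int_0^1|1-e(\omega)|^2|F_{\psi_j}(\omega)|^2|F_{\psi_{j'}}(\omega)|^2d\omega$. The $J_0\times J_0$ matrix $D^1$ is invertible, by Proposition 3.2 of \citet{MKN}.

For each $j$, put $Y_u=\tilde d_{j,2L_0(u+1)}$ for $0\le u<T'=\lfloor(T-1)/(2L_0)\rfloor$. These variables are independent and Gaussian. Filtering and subsampling take a $q$-periodic sequence to a $q$-periodic sequence, and $\mu$ contributes $\mathcal O(1/T)$ to each mean. Consecutive variances differ by $\mathcal O(1/T)$. Their linear interpolant $v$, extended by constants, is thus bounded and Lipschitz, and it lies within $\mathcal O(1/T)$ of $\sum_{j'}D^1_{jj'}S_{j'}$ on $[0,1]$. So $Y$ belongs to a large class, with a new constant $K$. We estimate these $J_0$ variance functions and apply $(D^1)^{-1}$. \qed

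\subsection{Proof of Lemma \ref{lem-thin}}

Suppose that the arc of $\MM(R,B)$ around $a/q$ meets $[\omega-y,\omega+y]$, so that $|\omega-a/q|\le y+B/(qQ)$. If $q\le B'/(Qr)$, then $|\omega-a/q|>B'/(qQ)$ by hypothesis, and so $1/(qQ)\le2y/B'$. For larger $q$, the same inequality follows from $y\ge r$. In both cases,
\[
q\ge U_0:=\frac{B'}{2yQ}\qquad\text{and}\qquad|\omega-a/q|\le2y .
\]
Fractions with $U\le q<2U$ are $1/(4U^2)$-separated, so at most $1+16yU^2$ of them qualify. Each has an arc of length at most $2B/(UQ)$. Summing over $U=2^iU_0\le R$, $i\ge0$, bounds the measure by $4B/(U_0Q)+64ByR/Q$, as claimed. \qed

\subsection{Proof of Proposition \ref{prop-arc}}

Assume that $x^*\Sigma x=1$, so that $\|x\|\le1$, and write $F=F_x$. Fix $\varepsilon=1/120$, define $\delta$ by $4\pi\ee\delta=\ee^{-3/\varepsilon}$, and put
\[
C_0=32/\sqrt\delta,\qquad m=\lfloor\varepsilon\ell\rfloor,\qquad r=\delta m/T .
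\]

\emph{Step 1: from the Farey points to the minor arcs.} By Dirichlet's theorem, each $\omega$ has a reduced fraction $f(\omega)=a/q$ with $q\le Q$ and $|\omega-a/q|\le1/(qQ)$. We take the one with least $q$. By \eqref{Sigma},
\begin{equation}\label{samples}
\int_0^1|F(f(\omega))|^2d\omega\le\sum_{a/q\in\FF_Q}\frac2{qQ}|F(a/q)|^2\le\frac{16\ell}Q .
\end{equation}
Let $R_0=8n/\delta$. Outside $\MM_0=\MM(R_0,1)$, the denominator of $f(\omega)$ exceeds $R_0$, and hence $|\omega-f(\omega)|\le r/(8m)$.

Put $R_1=16/(Qr)$ and $\MM_1=\MM(R_1,16)$. Fix $\omega\notin\MM_1$, and let
\[
I=[\omega-r,\omega+r],\qquad\Phi(\omega)=\frac1r\int_I|F\circ f|^2 .
\]
The choice of $C_0$ gives $64R_0/Q\le1/2$, so $|I\cap\MM_0|\le r$ by Lemma \ref{lem-thin}. By Markov's inequality, the part of $I\setminus\MM_0$ on which $|F\circ f|^2\le2\Phi(\omega)$ has measure at least $r/2$. Some coset of $(r/2m)\Z$ therefore meets this part in at least $m$ points. Applying $f$ to them gives nodes $f_1<\dots<f_m$ with
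\[
f_{i+1}-f_i\ge\frac r{4m},\qquad|f_i-\omega|\le2r,\qquad|F(f_i)|^2\le2\Phi(\omega).
\]
We interpolate $F$ at these nodes by an algebraic polynomial of degree $m-1$. The absolute values at $\omega$ of the Lagrange basis polynomials sum to at most
\[
\sum_{i=1}^m\frac{(8m)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(16m)^{m-1}}{(m-1)!}\le(16\ee)^m\le T^{4\varepsilon}.
\]
Since $|F^{(m)}|\le(2\pi T)^m\sqrt T$ on $\R$, and $m\ge\varepsilon\ell/2$, the interpolation error at $\omega$ is at most
\[
\frac{(2r)^m(2\pi T)^m\sqrt T}{m!}\le(4\pi\ee\delta)^m\sqrt T\le\frac1T .
\]
Thus $|F(\omega)|^2\le4T^{8\varepsilon}\Phi(\omega)+2T^{-2}$. By \eqref{samples} we have $\int_0^1\Phi\le32\ell/Q$, and so
\begin{equation}\label{step1}
\int_{[0,1]\setminus\MM_1}|F|^2\le T^{9\varepsilon}/Q .
\end{equation}

\emph{Step 2: discarding the narrow arcs.} Put
\[
\eta=\frac{\varepsilon\ell}{12\pi M},\qquad B_2=\frac{256}\varepsilon,\qquad R_2=\frac{B_2}{Q\eta},\qquad\MM_2=\MM(R_2,B_2),
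\]
and fix $\omega\notin\MM_2$. Since $R_1/Q\lesssim1/\ell$, Lemma \ref{lem-thin} shows that $V(y):=|\MM_1\cap[\omega-y,\omega+y]|$ is at most $\varepsilon y$ for $y\ge\eta$. Hence $V(y)\le\varepsilon(y+\eta)$ for all $y>0$. For the Poisson kernel $P_\eta(y)=\eta/(\pi(y^2+\eta^2))$, it follows that
\[
(P_\eta*1_{\MM_1})(\omega)=\int_0^\infty-P_\eta'(y)V(y)\,dy\le\varepsilon\Big(\frac12+\frac1\pi\Big)\le\varepsilon .
\]
As $x$ is supported on $t\ge0$, the function $F$ is bounded and analytic in the upper half-plane. Therefore $\log|F(\omega+\ii\eta)|\le(P_\eta*\log|F|)(\omega)$. Let $\chi$ equal $1/Q$ on $\MM_1$ and 1 elsewhere. Writing $\log|F|^2=\log(\chi|F|^2)+1_{\MM_1}\log Q$, and using Jensen's inequality, we obtain
\[
|F(\omega+\ii\eta)|^2\le Q^{\varepsilon}\,\big(P_\eta*(\chi|F|^2)\big)(\omega).
\]
We integrate this, using \eqref{step1} and $\int_0^1|F|^2\le1$, to get
\begin{equation}\label{step2}
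\int_{[0,1]\setminus\MM_2}|F(\omega+\ii\eta)|^2d\omega\le2T^{10\varepsilon}/Q .
\end{equation}

\emph{Step 3: inserting the taper.} The function $F(\cdot+\ii\eta)$ is the Fourier transform of $\ee^{-2\pi\eta t}x_t$. Split this sequence in $\ell^2(\Z)$ as $x'+x''$, where $F_{x'}$ is supported on $\MM_2$ and $F_{x''}$ on its complement. Put $h^\eta_t=h_t\ee^{2\pi\eta t}$, so that $hx=h^\eta x'+h^\eta x''$.

We have $\ee^{6\pi\eta M}=T^{\varepsilon/2}$. So $h^\eta\le T^{\varepsilon/2}$, and \eqref{step2} gives $\|h^\eta x''\|^2\le2T^{11\varepsilon}/Q$. Next, $F_{h^\eta x'}$ is the convolution on $\R/\Z$ of $F_{h^\eta}$ and $F_{x'}$, and $\int_0^1|F_{x'}|\le1$. By Lemma \ref{lem-taper}, its modulus is at most $T^{-3}$ outside the $\gamma$-neighbourhood of $\MM_2$. Finally, $\gamma\lesssim\eta\le B_2/(qQ)$ for $q\le R_2$, and $R_2\lesssim M/(\ell Q)$. That neighbourhood is thus contained in $\MM(R,B)$ for a large absolute constant $B$. The integral in the proposition is at most $4T^{11\varepsilon}/Q+2T^{-6}\le T^{1/10}/Q$. \qed

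\subsection{Proof of Proposition \ref{prop-info}}

Let $\MM=\MM(R,B)$, regarded modulo 1, so that $|\MM|\le2BR/Q$. Let $P$ be the projection of $\ell^2(\Z)$ onto the sequences whose Fourier transform is supported on $\MM$. The operator $A=h\Sigma^{-1/2}:\mathbb C^T\to\ell^2(\Z)$ has norm at most 1. By Proposition \ref{prop-arc}, $\|(1-P)A\|^2\le\sigma:=T^{1/10}/Q$. Since $\Delta=h\Delta h$,
\[
\mathcal I(\Delta)^{1/2}=\|A^*\Delta A\|_{\HS}\le\|P\Delta P\|_{\HS}+2\sigma^{1/2}\|\Delta P\|_{\HS}+\sigma\|\Delta\|_{\HS}.
\]
Here $\|\Delta\|_{\HS}^2\le\varrho^2L$ and $\|\Delta P\|_{\HS}^2=|\MM|\,\|\Delta\|^2_{\HS}$. As $\sigma R/Q\le\sigma^2+R^2/Q^2$, the squares of the last two terms are $\lesssim\varrho^2L(R^2+T^{1/5})/Q^2$.

It remains to bound
\[
\|P\Delta P\|_{\HS}^2=\int_{\MM}\int_{\MM}|F_\Delta(\omega-\omega')|^2\,d\omega\,d\omega' .
\]

\emph{Points in the same arc.} These contribute at most
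\[
\frac{2B}Q\sum_{q\le R}\int_{|\omega|\le2B/(qQ)}|F_\Delta(\omega)|^2d\omega .
\]
Each integral is at most $\varrho^2L$, which gives the term $\Lambda=RQ$. If $\sum_t\Delta_t=0$, then $|F_\Delta(\omega)|\le2\pi\varrho L^2|\omega|$. Each integral is then $\lesssim\varrho^2L\min\{1,(L/(qQ))^3\}$, and the sum of these over all $q\ge1$ is $\lesssim\varrho^2L^2/Q$. This gives $\Lambda=L$.

\emph{Points in different arcs.} Summation by parts gives $|F_\Delta(\omega)|^2\le\phi(\tn\omega)$, where $\phi(y)=\varrho^2\min(L^2,y^{-2})$. The function $\phi$ is non-increasing, with $\int_0^\infty\phi=2\varrho^2L$. By symmetry, we may assume that the centres $a/q\ne a'/q'$ satisfy $q'\le q$. Since $R\le BQ/\ell\le Q/(4B)$, the two half-widths sum to at most $1/(2qq')$. By \eqref{gap}, points of the two arcs satisfy $\tn{\omega-\omega'}\ge\frac12\tn{a/q-a'/q'}$.

Fix $a'/q'$ and a dyadic range $U\le q<2U$. The relevant centres, together with $a'/q'$, are $1/(4U^2)$-separated. Hence
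\[
\sum_{a/q}\phi\big(\tfrac12\tn{a/q-a'/q'}\big)\le2\sum_{i\ge1}\phi\Big(\frac i{8U^2}\Big)\le32U^2\varrho^2L .
\]
Multiplying by the arc length, at most $2B/(UQ)$, and summing over dyadic $U\le R$ gives $\lesssim\varrho^2LR/Q$. Integrating over $\omega'\in\MM$ then gives $\lesssim\varrho^2LR^2/Q^2$. \qed

\subsection{Proof of the Lower Bounds in Theorem \ref{main}}

We work in the small class. Assume first that $C_0\sqrt T\le Q\le T$, and give the seasonal components the Gaussian prior of Section \ref{sec-lower}. The probability that some $|s^{(q)}_t|$ exceeds 1 is at most $2Q^2\ee^{-4\ell}\le2T^{-2}$. Estimators may be truncated to $[1,2]$, so that all losses are at most 1. The minimax risk is therefore at least the Bayes risk, for any prior on $v$, minus $2T^{-2}$.

Given $v$, the vector $Y$ is centred Gaussian with covariance $\Sigma_v=\Sigma+\mathrm{diag}(v_t-1)\succeq\Sigma$. If $\Sigma_{v'}-\Sigma_v=\Delta$, then the two Kullback--Leibler divergences between these laws sum to
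\[
\tfrac12\mathrm{tr}\big(\Sigma_v^{-1}\Delta\Sigma_{v'}^{-1}\Delta\big)\le\tfrac12\mathrm{tr}\big(\Sigma^{-1}\Delta\Sigma^{-1}\Delta\big)=\tfrac12\mathcal I(\Delta).
\]

Take integers $\sqrt T\le L\le M\le T$, and put $\varrho=c_1L/T$ with $c_1\le1/(2\pi)$. For the integrated losses, we use the hypercube
\[
v_\tau(z)=\frac32+\varrho\sin\Big(\frac{2\pi zT}L\Big)\sum_{0\le i<\lfloor M/L\rfloor}\tau_i\,1\{iL\le zT<(i+1)L\},\qquad\tau_i\in\{0,1\}.
\]
For the endpoint, we use the two functions $3/2$ and $3/2+\varrho(1-|z|T/L)_+$. All these functions lie in the small class. Differences between neighbouring hypotheses satisfy the assumptions of Proposition \ref{prop-info}, and on the hypercube they sum to zero.

Suppose that
\begin{equation}\label{cond}
L^3\big(\Lambda+R^2+T^{1/5}\big)\lesssim T^2Q^2=T^4/n^2 .
\end{equation}
Then $\mathcal I(\Delta)\le1$ for a small enough constant $c_1$. By Pinsker's inequality, neighbouring laws are within $1/2$ in total variation. Assouad's lemma and the two-point bound \citep[Chapter 2]{Tsy} then give
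\begin{equation}\label{concl}
\Rall\gtrsim\frac MT\Big(\frac LT\Big)^2,\qquad\Rend\gtrsim\Big(\frac LT\Big)^2,\qquad\Rmid\gtrsim\Big(\frac LT\Big)^2\quad\text{if }M=T\text{ and }L\le T/9 .
\end{equation}
The bound on $\Rend$ requires \eqref{cond} with $\Lambda=RQ$. For $\Rmid$, we have used that at least $T/(9L)$ of the bumps lie in $[1/3,2/3]$.

\emph{Part (b).} Let $n\ge\ell$, and put
\begin{equation}\label{z0}
z_0=\ell\,T^{1/2}n^{-5/4}.
\end{equation}
Then $z_0/n=\ell T^{1/2}n^{-9/4}$ and $z_0^{4/3}/n=(\ell^2T/n^4)^{2/3}$. Also $z_0\ge n^{-1/2}$, because $n\le\sqrt T$. Recall that $R^2\le RQ\le BM/\ell$. We make five choices, rounding down to integers.
\begin{enumerate}
\item Take $L=Tn^{-1/2}$ and $M=T\min(1,z_0)$. Then $R^2\lesssim(nz_0/\ell)^2\asymp L$ and $\Lambda\le L$, so the left side of \eqref{cond} is $\lesssim L^4\le T^4/n^2$. Hence $\Rall\gtrsim\min(1,z_0)/n$.
\item Take $L=Tn^{-1/2}\min(1,z_0^{2/3})$ and $M=T$. Then $L^3(\Lambda+T^{1/5})\lesssim L^4\le T^4/n^2$, and $L^3R^2\lesssim(\ell^2T^4/n^4)(n/\ell)^2=T^4/n^2$. Hence $\Rmid\gtrsim\min(1,z_0^{4/3})/n$.
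\item Take $L=T(\ell/n^2)^{1/3}$ and $M=T$. The bracket in \eqref{cond} is $\lesssim T/\ell$, so \eqref{cond} holds. Hence $\Rall$ and $\Rmid$ are both $\gtrsim(\ell/n^2)^{2/3}$.
\item Take $L=M=T\ell^{1/4}n^{-1/2}$. With $\Lambda=RQ$, the bracket is $\lesssim L/\ell$, so \eqref{cond} holds. Hence $\Rend\gtrsim\ell^{1/2}/n$.
\item Take $L=M=\ell Q/(2B)$. Then $R=\Lambda=0$, and $L^3T^{1/5}\le\ell^2Q^2T^{6/5}\le T^2Q^2$. Hence $\Rall\gtrsim(\ell/n)^3$ and $\Rend\gtrsim(\ell/n)^2$.
\end{enumerate}
Together, these give every term in part (b).

\emph{Part (c).} By monotonicity in $Q$, we may assume that $BT/\ell<Q\le T$. Take $M=T$ and $L=\lfloor T/9\rfloor$. Then $R=\Lambda=0$ and $n\le\ell$, so \eqref{cond} holds. By \eqref{concl}, all three risks are $\gtrsim1$.

\emph{Part (a).} This is the classical bound. Set all seasonal components to zero, so that $\Sigma$ is replaced by the identity and $\mathcal I(\Delta)\le\varrho^2L$. Then \eqref{concl} holds with $M=T$ and $L=\lfloor T^{2/3}\rfloor$. \qed

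\subsection{Proof of Proposition \ref{prop-sub}}

Theorem 1 of \citet{MV} states that, for points $\omega_i$ which are $\delta$-separated modulo 1 and complex numbers $a_i$,
\[
\Big|\sum_{i\ne i'}\frac{a_i\overline{a_{i'}}}{\sin\pi(\omega_i-\omega_{i'})}\Big|\le\delta^{-1}\sum_i|a_i|^2 .
\]
We have $\sum_{0\le t<T}e(t\omega)=\{e((T-\frac12)\omega)-e(-\omega/2)\}/(2\ii\sin\pi\omega)$, and $\FF_Q$ is $Q^{-2}$-separated. Applying the inequality to each of the two terms, we see that any $x_t=\sum_{\omega\in\FF_Q}a_\omega e(t\omega)$ satisfies $\|x\|^2\ge(T-Q^2)\sum|a_\omega|^2$. Since $|\FF_Q|\le Q^2$, it follows that
\[
|x_t|^2\le\frac{Q^2}{T-Q^2}\|x\|^2\le\frac13\|x\|^2 .
\]
Thus $\Pi_{tt}\ge2/3$ for every $t$. Row $t$ of $G$ has non-negative entries with sum $\Pi_{tt}$, so its diagonal entry exceeds the sum of the others by $2\Pi_{tt}^2-\Pi_{tt}\ge2/9$. As $G$ is symmetric, $\|G^{-1}\|\le9/2$.

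The vector $\Pi Y$ has mean $\bar\zeta=\Pi\zeta$, with $\|\bar\zeta\|^2\le K^2/T$, and covariance $\Gamma=\Pi\,\mathrm{diag}(v_t)\Pi$, with $\|\Gamma\|\le K$. Therefore
\[
\E Z_t=\sum_{t'}G_{tt'}v_{t'}+\bar\zeta_t^2,\qquad\mathrm{Cov}(Z)=2\,\Gamma\circ\Gamma+4\,\mathrm{diag}(\bar\zeta)\,\Gamma\,\mathrm{diag}(\bar\zeta).
\]
Since $\|\Gamma\circ\Gamma\|\le\|\Gamma\|^2$, the vector $G^{-1}Z$ estimates $(v_t)$ with bias $\mathcal O(1/T)$ and with a covariance matrix of bounded norm. Its average over $\lceil T^{2/3}\rceil$ indices has variance $\mathcal O(T^{-2/3})$, and bias $\mathcal O(T^{-1/3})$ as an estimator of $v(z)$. \qed

\subsection{Proof of Lemma \ref{lem-pairs}}

We may assume that $k\ge0$. By \eqref{gap}, the intervals $(a/q,\,a/q+1/(qQ))$, for $a/q\in\FF_Q$, are disjoint and do not meet $\FF_Q$. In units of $1/N$, such an interval has length $3\nu/q$, and $\gamma$ equals $6p$.

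(i) Let $R'=\nu/(C_1\max(k,\ell))\ge1$ and $q\le R'$. The interval beside $a/q$ provides at least $3\nu/q-12p-k-1$ elements of $\PP_k$. This is at least $\nu/q$ if $C_1$ is large. Hence $|\PP_k|\ge\nu\sum_{q\le R'}\varphi(q)/q\gtrsim\nu R'$.

(ii) Put $R=1/(4\gamma Q)\asymp\nu/\ell$ and $y=k/N<1$, and let $C_3$ be a large absolute constant. Suppose first that $y\le\gamma$ or $yR^2\le C_3$. Since $Q^2\ge T$, we have $\nu^2\le M$, and so $k+\ell\lesssim\ell^2M/\nu^2$. In this case (i) implies (ii). From now on, assume that $y>\gamma$ and $yR^2>C_3$.

Call a pair $(a/q,a'/q')$ of elements of $\FF_Q$ \emph{matched} if $q,q'\le R$ and $\tn{a'/q'-a/q-y}\le\gamma/2$. For $q\le R$, every grid point $u/N$ in $a/q+[\gamma,3\gamma]$ is free. A matched pair therefore provides at least $6p$ elements of $\PP_k$, namely those with $u/N\in a/q+[3\gamma/2,5\gamma/2]$. Different pairs provide different elements. As $p\gamma R^4\asymp\nu^4/(\ell^2M)$, it suffices to find $\gtrsim\gamma R^4$ matched pairs.

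Choose coprime integers $q\in[R/2,R]$ and $m\in[yR^2/8,\,yR^2/4]$, and put $q_0=m/(qy)\in[R/8,R/2]$. Then choose an integer
\[
q'\in\big[q_0,\ q_0(1+\gamma/(2y))\big]\qquad\text{with }\gcd(q',qm)=1 .
\]
We have $q'\le R$ and $y-\gamma/2\le m/(qq')\le y$. Since $q$, $q'$ and $m$ are pairwise coprime, $m/(qq')\equiv a'/q'-a/q$ modulo 1 for some reduced fractions $a/q$ and $a'/q'$. This pair is matched. It determines the triple $(q,q',m)$, because $0<m/(qq')<1$.

The interval for $q'$ has length at least $\gamma R/(16y)=3\nu/(64k)\gtrsim T^{1/20}$. By M\"obius inversion, the number of admissible $q'$ equals the length times $\varphi(qm)/(qm)$, with an error of at most the number of divisors of $qm$. As $qm\le T^2$, both that number and $qm/\varphi(qm)$ are $T^{o(1)}$. So there are $\gtrsim(\gamma R/y)\,\varphi(q)\varphi(m)/(qm)$ choices of $q'$.

The box of pairs $(q,m)$ contains $\asymp yR^3$ integer points, and both of its sides are large if $C_3$ is large. At least half of these points are then coprime pairs. Since $\sum_{q\le X}q/\varphi(q)\lesssim X$, the sum of $qm/(\varphi(q)\varphi(m))$ over the box is $\lesssim yR^3$. By the Cauchy--Schwarz inequality, the sum of $\varphi(q)\varphi(m)/(qm)$ over the coprime pairs is $\gtrsim yR^3$. This gives $\gtrsim\gamma R^4$ matched pairs. \qed

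\subsection{Proof of Proposition \ref{prop-block}}

We fix $H_0\ge1$ below, and take $C_2=C_1H_0$. Since $\nu=nz$ and $\nu/H=nb/H_0$, Lemma \ref{lem-pairs}(i) applies to all $|k|\le H$. If $nb\ge T^{1/15}$, so does Lemma \ref{lem-pairs}(ii).

\emph{The coefficients.} The seasonal part is a sum of at most $Q^2$ exponentials with frequencies in $\FF_Q$, each with a coefficient of modulus at most $KT^\alpha$. For free $u$, Lemma \ref{lem-taper} with $\eta=0$ shows that it contributes $\mathcal O(T^{-2})$ to $d_u$. The term $\zeta$ contributes $\mathcal O(T^{-1/2})$. Let $d^\circ_u=d_u-\E d_u$, so that $\E|d_u^\circ|^2\le K$. Replacing $d$ by $d^\circ$ thus changes $\hat\theta_k$ by $\mathcal O(T^{-1/2})$ in root mean square.

We have $\E\,d^\circ_{u+k}\overline{d^\circ_u}=\theta_k$ for every $u$. The linear map from $\xi$ to $d^\circ$ has norm at most $K^{1/2}$. So the average of $d^\circ_{u+k}\overline{d^\circ_u}$ over $\PP_k$ is a quadratic form in $\xi$ whose matrix has squared Hilbert--Schmidt norm at most $K^2/|\PP_k|$. Its variance is at most twice this. As $|\PP_k|\le T$,
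\begin{equation}\label{coef}
\E|\hat\theta_k-\theta_k|^2\lesssim1/|\PP_k| .
\end{equation}

\emph{The bias.} Since $H+1<N$, the weights $g(t)/N$ form a symmetric probability distribution on $\Z/N\Z$, and
\[
\frac1N\sum_{t\bmod N}g(t)\,\tn{t/N}^2\lesssim\frac1N\sum_{t\bmod N}g(t)\big(1-\cos(2\pi t/N)\big)=1-g_1\lesssim H^{-2}.
\]
As $H\ge H_0$, we can fix $H_0$ so that this distribution gives mass at least $1/4$ to each of $[0,M/2)$ and $(-M/2,0]$. Then $A_t\ge1/4$ for $0\le t<M$. If $\hat\theta_k$ is replaced by $\theta_k$ in \eqref{est}, we obtain the average of the $v_{t'}$ with weights proportional to $g(t-t')h^2_{t'}$. For $0\le t<M$ and $-M\le t'<2M$, we have $|t-t'|\le2N\tn{(t-t')/N}$. The weighted average thus differs from $v_t$ by $\lesssim N/(TH)\lesssim b$.

\emph{The total error.} By Parseval's identity, $|g_k|\le1$ and \eqref{coef},
\[
\mathcal E\lesssim b^2+\sum_{|k|\le H}\frac1{|\PP_k|}.
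\]
The two parts of Lemma \ref{lem-pairs} bound the sum by constant multiples of $(H^2+\ell H)/\nu^2$ and $H\ell^2M/\nu^4$ respectively. Substituting $H\asymp z/b$, $\nu=nz$ and $M=zT$ gives \eqref{EA} and \eqref{EB}. \qed

\subsection{Proof of the Upper Bounds in Theorem \ref{main}}

We work in the large class. Part (a) follows from Proposition \ref{prop-sub}, and part (c) holds because $v$ is bounded.

For part (b), put
\[
z_1=\max\{C_2\ell/n,\ \ell^{1/4}n^{-1/2}\},\qquad M_1=\lceil z_1T\rceil .
\]
If $c$ is small, then $M_1\le T/6$. We use the blocks $[M,2M)$ and $[T-2M,T-M)$ for all $M=2^iM_1\le T/6$, $i\ge0$. The largest such $M$ exceeds $T/12$, and we cover the remaining central interval by a bounded number of blocks of that length lying within it. All these blocks are admissible, and together they cover $[M_1,T-M_1)$. Where two blocks overlap, we use either estimate.

On a block of relative length $z\ge z_1$, the bandwidth $b=\max\{n^{-1/2},(\ell/(n^2z))^{1/3}\}$ lies in $[C_2/n,z]$. By \eqref{EA},
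\begin{equation}\label{U1}
\mathcal E\lesssim b^2\le\frac1n+\Big(\frac\ell{n^2z}\Big)^{2/3}.
\end{equation}
If $z\ge z_0$, with $z_0$ as in \eqref{z0}, we use instead
\[
b=n^{-1/2}(z_0/z)^{2/3}=\Big(\frac{\ell^2T}{n^4z^2}\Big)^{1/3}\le z .
\]
In this case $z_0\le1$, which forces $n\ge T^{2/5}$. Also $b\ge T^{-1/3}$, because $n\le\sqrt T$. So $nb\ge T^{1/15}$, and \eqref{EB} gives
\begin{equation}\label{U2}
\mathcal E\lesssim b^2=\frac1n\Big(\frac{z_0}z\Big)^{4/3}.
\end{equation}

The middle third of the record is covered by a bounded number of blocks with $z\asymp1$. Hence \eqref{U1} and \eqref{U2} give
\[
\Rmid\lesssim\frac{\min(1,z_0^{4/3})}n+\Big(\frac\ell{n^2}\Big)^{2/3}.
\]
On $[0,M_1)$, we estimate $v$ by the average of $\hat v_t$ over $[M_1,2M_1)$, and we proceed symmetrically at the other end. On that block $\mathcal E\lesssim b^2\lesssim z_1^2$. Since $v$ is Lipschitz, the mean squared error at each point of $[0,M_1)$ is $\lesssim z_1^2$. In particular,
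\[
\Rend\lesssim z_1^2\asymp\frac{\ell^{1/2}}n+\Big(\frac\ell n\Big)^2 .
\]
Finally, a block of relative length $z$ contributes $z\mathcal E$ to the integrated risk. We sum \eqref{U1} over the dyadic lengths $z<z_0$ and \eqref{U2} over those with $z\ge z_0$, and add the two end intervals, to obtain
\[
\Rall\lesssim\frac{\min(1,z_0)}n+\Big(\frac\ell{n^2}\Big)^{2/3}+z_1^3 .
\]
Since $z_1^3\lesssim(\ell/n)^3+(\ell/n^2)^{3/4}$ and $\ell/n^2\le1$, this is the rate stated in part (b). Together with the lower bounds and Proposition \ref{prop-red}, this completes the proof of Theorem \ref{main}. \qed

\end{document}
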